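# Condensation of errors in perceptron learning with Gaussian patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two perceptrons are drawn independently and uniformly among those that misclassify exactly $k$ of $\gamma N$ Gaussian patterns. We ask how many of their errors coincide. For random outputs, $\gamma<2$ and any $1\le k=o(N)$, we prove that the mean common fraction tends to $\max(0,2-1/Q)$, where $Q$ is the overlap of two error-free students. The errors thus condense at $\gamma_*\approx0.839$, far below the storage capacity. The same relation holds below capacity for a teacher with any positive rate of output noise. For a noise-free teacher the fraction tends to zero at every loading. The proof rests on an approximate product formula for cell volumes, valid simultaneously for all cells within a small linear Hamming distance of the given outputs. It also shows that the rescaled multifractal spectrum of a cluster of sublinear radius is a triangle.

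## I. Introduction

A set of $M=\gamma N+O(1)$ patterns $\xi^\mu\in\mathbb R^N$ divides the coupling space of a perceptron into *cells*

$$C(\sigma)=\{x:\ \sigma^\mu\,\xi^\mu\cdot x>0\ \ \forall\mu\},\qquad \sigma\in\{-1,1\}^M .$$

Let $P(\sigma)$ be the fraction of the sphere covered by $C(\sigma)$. Given outputs $s$, write $s^S$ for the sequence with the outputs in $S$ reversed. A *lazy student*, who makes $k$ errors, lies in the *cluster* of cells $C(s^S)$ with $|S|=k$.

The volume available to a student, with or without errors, was calculated by Gardner and Derrida [1] and, in the presence of a teacher, by Györgyi and Tishby [2]. Engel and Weigt [3] obtained the distribution of cell sizes. Weigt [4] resolved the clusters into their cells and concluded, within replica symmetry, that nearby cells have similar sizes. Rigorous results now cover the Gardner volume [5], version spaces of noisy teachers at $\gamma<1$ [6], and the free energy for bounded continuous potentials [7].

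These results determine logarithms of volumes up to $o(N)$. They do not say which examples a student with few errors gives up. In this paper we ask whether *two lazy students make the same mistakes*. The answer depends on how the volume of a cluster is shared among its cells.

We take Gaussian patterns, in place of the binary ones of [4], and work below capacity. Let $S,S'$ be the error sets of two independent students, and let $Q_N$ be the mean overlap of two students without errors. For every $1\le k=o(N)$ we find

$$\frac{\mathbb E|S\cap S'|}{k}=o(1)+\begin{cases}(2-1/Q_N)_+&\text{for random outputs or a noisy teacher,}\\ 0&\text{for a noise-free teacher.}\end{cases}\tag{1}$$

The mechanism is simple for random outputs. Reversing an output with a large negative cavity field $u$ multiplies the volume by roughly $e^{u^2/2}$. Since $u$ has variance $Q/(1-Q)$, this factor has infinite mean for $Q>1/2$. The main difficulty is to show that the factors multiply even for the very atypical sets $S$ that then dominate. We prove this, with an explicit error, for all sets up to a small linear size.

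Gaussian cavity fields go back to Mézard [8]; see [9] for rigorous results on a fixed number of them. Our estimate for one additional pattern is a variant of Sodin's theorem on random marginals [10]. Approximate additivity over examples is familiar from influence functions [11], and condensation of heavy-tailed weights from the random energy model [12]. To our knowledge the uniform product formula and the transition (1) are new.

Sec. II collects the tools, and Sec. III proves the product formula. Sec. IV derives the general statistics of small clusters. These are applied to storage in Sec. V and to generalization in Sec. VI. Sec. VII shows that the typicality of the central cell is essential, and Sec. VIII summarizes.

## II. The cavity formalism

The patterns are independent standard Gaussian vectors. A teacher with unit vector $T$ produces $\operatorname{sgn}(T\cdot\xi^\mu)$, and $s^\mu$ is this sign reversed independently with probability $\eta\in[0,\frac12]$. The values $\eta=\frac12$ and $\eta=0$ give the storage and generalization problems, labeled $p=0$ and $p=1$ in [4].

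The vectors $g_\mu=s^\mu\xi^\mu$ are i.i.d., with density at most $2$ relative to the Gaussian law. Their components $h_\mu=T\cdot g_\mu$ are copies of a variable $h$ that has Gaussian modulus and is negative with probability $\eta$. Let $z$ be an independent standard Gaussian. We assume throughout that

$$0<\gamma<\gamma_c(\eta),\qquad 1/\gamma_c(\eta)=\inf_{t\ge0}\mathbb E(z-th)_+^2 .\tag{2}$$

This is the usual expression for the capacity, cf. [2,13]. It satisfies $\gamma_c(\eta)\ge\gamma_c(\frac12)=2$ and $\gamma_c(0)=\infty$.

With $\varphi$ and $\Phi$ the Gaussian density and distribution function, put

$$A=\varphi/\Phi,\qquad \psi(u)=-A'(u)=A(u)(u+A(u)),\qquad \ell(u)=\ln\frac{\Phi(-u)}{\Phi(u)} .$$

The function $\psi$ decreases from $1$ to $0$ [14], so $A(u)\le1+|u|$. Constants $c,C>0$ depend only on fixed parameters, and $N$ is large. A probability is *negligible* if it is $O(N^{-D})$ for every $D$.

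For an open convex cone, let $V$ be its Gaussian measure, $\nu$ the Gaussian law conditioned on it, and $m$ the mean of $\nu$. For a cell, $V=P(\sigma)$. Conditioning on a cone does not change the law of $|x|$, so we may set

$$\rho^2=\nu|x-m|^2=N-|m|^2,\qquad b=m/\rho .$$

Since $\nu$ is strongly log-concave, every 1-Lipschitz function $f$ satisfies [15]

$$\nu\,e^{\lambda(f-\nu f)}\le e^{\lambda^2/2}\qquad(\lambda\in\mathbb R).\tag{3}$$

If primes refer to a subcone, then

$$|m'-m|^2\le2\ln(V/V'),\qquad \rho^2\ge NV^{2/N}.\tag{4}$$

The first bound follows from (3) for linear $f$, Jensen's inequality and $\nu'\le(V/V')\nu$. The second holds because the entropy $\frac N2\ln(2\pi e)+\ln V$ of $\nu$ is at most $\frac N2\ln(2\pi e\rho^2/N)$.

**Lemma 1.** *There are $\kappa,a>0$ such that, off a negligible event, some unit vector $\omega$ has $g_\mu\cdot\omega\ge\kappa$ for all $\mu$, and $P(s)\ge e^{-aN}$.*

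*Proof.* We use the standard Gaussian comparison argument [16]. By (2), choose $t\ge0$ and $\kappa'>0$ with $\gamma\,\mathbb E(z+\kappa'-th)_+^2<1$. Let $g_\mu^\perp=g_\mu-h_\mu T$ and

$$\mathcal M=\min_{\lambda\ge0,\ |\lambda|=1}\Big\{\Big|\sum_\mu\lambda_\mu g_\mu^\perp\Big|-\sum_\mu\lambda_\mu(\kappa'-th_\mu)\Big\}.$$

Gordon's min–max inequality, applied conditionally on the $h_\mu$, gives

$$\mathbb E[\mathcal M\mid (h_\mu)]\ge\sqrt{N-2}-\Big(\sum_\mu\mathbb E_z(z+\kappa'-th_\mu)_+^2\Big)^{1/2}.$$

Off a negligible event this exceeds $c\sqrt N$. As $\mathcal M$ is 1-Lipschitz in $(g_\mu^\perp)$, the event $\mathcal M\le0$ is negligible. If $\mathcal M>0$, the minimax theorem provides $x\perp T$ with $|x|\le1$ and $g_\mu\cdot(x+tT)\ge\kappa'$ for all $\mu$. Normalizing gives $\omega$.

The cell then contains the translate by $\sqrt N\omega$ of the symmetric set $\{y:|g_\mu\cdot y|<\kappa\sqrt N\ \forall\mu\}$. The translation costs at most a factor $e^{-N/2}$. By Šidák's inequality [17], an intersection of symmetric slabs has Gaussian measure at least the product of their measures. Hence $P(s)\ge e^{-N/2}(2\Phi(\kappa/2)-1)^M$ whenever all $|g_\mu|\le2\sqrt N$. ∎

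Next we describe how a new hyperplane cuts a cone. As in [10], we combine concentration in the direction with the averaged marginal. Working with quantiles lets us treat asymmetric measures and reach exponentially small probabilities.

**Lemma 2.** *Fix $a>0$ and a cone with $V\ge e^{-aN}$. Let $g$ be standard Gaussian and $\ln N\le t\le cN$. With probability at least $1-e^{-t}$,*

$$\big|\Phi^{-1}\big(\nu(g\cdot x>\rho y)\big)-(g\cdot b-y)\big|\le Ct/\sqrt N\qquad\text{for all }|y|\le\sqrt t .$$

*Proof.* Put $Y=x-m$, and let $y_r(g)$ be the quantile of $g\cdot Y$ under $\nu$ at level $\Phi(r)$. We first show that $y_r$ is $C(1+|r|)$-Lipschitz. By adding a small Gaussian vector to $Y$ and passing to the limit, we may assume a smooth positive log-concave density. Implicit differentiation gives $\nabla y_r(g)=\mathbb E[Y\mid g\cdot Y=y_r]$ for $g\neq0$.

Let $f$ be the density of $g\cdot Y$. For a unit vector $\omega$ put $f_\lambda(y)=f(y)\,\mathbb E[e^{\lambda\omega\cdot Y}\mid g\cdot Y=y]$. This is log-concave by Prékopa's theorem. By (3) and Jensen's inequality,

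$$2e^{\lambda^2/2}\ge\int f_\lambda\Big(\frac{y+y'}2\Big)dy'\ge\sqrt{f_\lambda(y)}\int\sqrt{f_\lambda}\ge\sqrt{\frac{f_\lambda(y)}{\|f\|_\infty}}\ \mathbb Ee^{\lambda\omega\cdot Y/2}\ge\sqrt{\frac{f_\lambda(y)}{\|f\|_\infty}} .$$

The left and right hazard rates of a log-concave density are monotone, so comparison with the mode gives $f(y_r)\ge\|f\|_\infty\Phi(-|r|)$. Therefore

$$\lambda\,\omega\cdot\nabla y_r\le\lambda^2+\ln\frac4{\Phi(-|r|)} .$$

The choice $\lambda=1+|r|$ proves the Lipschitz bound.

By (4), $\rho\ge e^{-a}\sqrt N$ and $|b|\le e^a$. Put $B=2e^a+3$, take $|r|\le B\sqrt t$, and let $\bar y=\mathbb E\,y_r(g)/\rho$. Under the joint law of $(g,x)$, the variable $Z=g\cdot Y/|Y|$ is standard Gaussian.

Fix $D$ and put $\epsilon=C_Dt/\sqrt N$ with $C_D$ large. Gaussian concentration gives $|y_r/\rho-\bar y|\le\epsilon$, except with probability $2e^{-Dt}$. Applying (3) to $|Y|$, and the Gaussian tail bound to $Z$, gives $|g\cdot Y/\rho-Z|\le\epsilon$, except with probability $4e^{-Dt}$. The event $g\cdot Y\le y_r(g)$ has probability exactly $\Phi(r)$. Hence

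$$\Phi(\bar y-2\epsilon)-6e^{-Dt}\le\Phi(r)\le\Phi(\bar y+2\epsilon)+6e^{-Dt}.$$

For large $D$ we have $6e^{-Dt}\le|\Phi(r\pm1/N)-\Phi(r)|$, and so $|\bar y-r|\le2\epsilon+1/N$.

Now take a union bound over a grid of spacing $1/N$ and use monotonicity in $r$. With probability at least $1-e^{-t}$, we get $|y_r/\rho-r|\le Ct/\sqrt N$ for all $|r|\le(B-1)\sqrt t$, and also $|g\cdot b|\le2e^a\sqrt t$. For small $c$ the error is at most $\sqrt t$. Since $g\cdot x>\rho y$ means $g\cdot Y/\rho>y-g\cdot b$, inverting the quantile function proves the lemma. ∎

## III. Factorization of cell sizes in small clusters

The cells adjacent to $C(s)$ define the numbers

$$L_\mu=\ln\frac{P(s^{\{\mu\}})}{P(s)} .$$

We show that these $M$ numbers approximately determine all cell sizes in a small cluster. For $1\le k\le M$ write $K=k\ln(eM/k)$.

**Theorem 1.** *Under (2) there are $\delta_0,C>0$ such that the following holds with probability tending to one. For every $S$ with $1\le|S|=k\le\delta_0M$, the cell $C(s^S)$ is nonempty and*

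$$\Big|\ln\frac{P(s^S)}{P(s)}-\sum_{\mu\in S}L_\mu\Big|\le C\,\frac{K^{3/2}}{\sqrt N}.\tag{5}$$

The error is $o(1)$ for $k=o(N^{1/3}/\ln N)$, and it is $o(k)$ for every $k=o(N)$. For the proof we first add $k$ patterns to a fixed cone.

**Lemma 3.** *Fix $a>0$ and a cone with $V\ge e^{-aN}$. Let $g_1,\dots,g_k$ be independent standard Gaussian vectors, with $K\le cN$. With probability at least $1-e^{-5K}$,*

$$\Big|\ln\nu(g_j\cdot x>0\ \forall j)-\sum_j\ln\Phi(g_j\cdot b)\Big|\le\varepsilon_k:=CK^{3/2}/\sqrt N .$$

*Proof.* Impose the constraints successively, obtaining cones with data $V_j,b_j$. Stop at the first step $J$ with $V_J<Ve^{-BK}$, or at $J=k$ if there is none. The constant $B$ is chosen below, and $c\le1/B$. Thus $V_{j-1}\ge e^{-(a+1)N}$ for $j\le J$, and (4) gives

$$|b_{j-1}|\le C,\qquad |b_{j-1}-b|\le C\sqrt{BK/N}.$$

Put $u_j=g_j\cdot b_{j-1}$ and $v_j=\Phi^{-1}(V_j/V_{j-1})$. Given the past, $u_j$ and $u_j-g_j\cdot b$ are centered Gaussians with variances at most $C$ and $CBK/N$.

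By Lemma 2, the variable $t_j=\sqrt N|v_j-u_j|/C$ has conditional tail at most $e^{-t}$ for $\ln N\le t\le c_1N$. So $(\min(t_j,c_1N)-\ln N)_+$ is conditionally dominated by an exponential variable.

Apply the exponential Chebyshev inequality to the three stopped sums, using $k\le K$. With probability at least $1-e^{-5K}$,

$$\sum_{j\le J}u_j^2\le CK,\qquad\sum_{j\le J}(u_j-g_j\cdot b)^2\le\frac{CBK^2}N,\qquad\sum_{j\le J}(t_j-\ln N)_+\le CK .$$

Here $C$ does not depend on $B$. The truncation of $t_j$ has been dropped because $CK+\ln N<c_1N$ for small $c$.

Since $k\ln^2N\le CK^2$, the third bound gives $\sum_{j\le J}(v_j-u_j)^2\le CK^2/N$. Consequently

$$\ln(V/V_J)=-\sum_{j\le J}\ln\Phi(v_j)\le C\sum_{j\le J}(1+v_j^2)\le C'K,$$

with $C'$ independent of $B$. Taking $B>C'$ forces $J=k$. The vectors $(v_j)$ and $(g_j\cdot b)$ now have norms $O(\sqrt K)$ and distance $O(K/\sqrt N)$. The bound $A(u)\le1+|u|$ and the Cauchy–Schwarz inequality finish the proof. ∎

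From now on a subscript $S$ or $\mu$ on $V,\nu,m,\rho,b$ refers to the *cavity cone*, obtained from $C(s)$ by deleting those constraints.

*Proof of Theorem 1.* By Lemma 1, off one negligible event all cavity cones have measure at least $e^{-aN}$. Condition on the patterns outside $S$, and apply Lemma 3 to $(\pm g_\mu)_{\mu\in S}$.

There are $2^k$ choices of signs and at most $e^K$ sets $S$, and the joint density relative to the Gaussian law is at most $2^k$. The total probability of failure is thus at most $\sum_k4^ke^{-4K}\le\sum_ke^{-2K}=O(1/M)$.

Otherwise all the cells are nonempty, and $f(I)=\ln[P(s^I)/P(s)]$ satisfies

$$\Big|f(I)-\sum_{\mu\in I}\ell(g_\mu\cdot b_S)\Big|\le2\varepsilon_k\qquad(I\subset S,\ |S|=k).$$

The summands still depend on $S$, but they cancel in

$$|f(S)-f(I)-f(S\setminus I)|\le6\varepsilon_k .$$

We now halve repeatedly, as in Hyers' treatment of almost additive functions [18]. Let $\Delta_k$ be the maximum of the left side of (5) over $|S|=k$. Then $\Delta_1=0$ and

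$$\Delta_k\le\Delta_{\lfloor k/2\rfloor}+\Delta_{\lceil k/2\rceil}+6\varepsilon_k .$$

Both halves lie between $k/3$ and $2k/3$, and $(1/3)^{3/2}+(2/3)^{3/2}<0.74$. For small $\delta_0$ this gives $\varepsilon_{\lfloor k/2\rfloor}+\varepsilon_{\lceil k/2\rceil}\le0.9\,\varepsilon_k$. Induction yields $\Delta_k\le60\,\varepsilon_k$. ∎

## IV. Internal structure of small clusters

It remains to find the statistics of the $L_\mu$, including the extreme ones. We have exactly

$$L_\mu=\ell(v_\mu),\qquad v_\mu=\Phi^{-1}\big(P(s)/V_\mu\big).$$

The order parameters of the central cell are $\hat Q=|m|^2/N$ and $\hat R=T\cdot m/\sqrt N$, set to zero if the cell is empty. They measure the overlap of two students and that of student and teacher. Let $Q_N,R_N$ be their expectations, and define

$$U=\frac{R_N\,h+\sqrt{Q_N-R_N^2}\;z}{\sqrt{1-Q_N}} .$$

By Lemma 1 and (4), $Q_N$ stays away from $1$.

**Lemma 4.** *There are $c>0$ and an event $\mathcal E$ of probability $1-o(1)$ with the following property. For every $S$ of fixed size there are independent copies $(h_\mu,U_\mu)_{\mu\in S}$ of $(h,U)$, and an event $\mathcal E_S$ of probability $1-o(1)$ independent of them, such that up to negligible events*

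$$\mathcal E_S\subset\mathcal E\subset\{|v_\mu-U_\mu|\le N^{-c}\ \ \forall\mu\in S\}.$$

*Proof.* Use Lemma 2 with $t=\ln^2N$. Off a negligible event all $|v_\mu|\le\ln N$. In the same way, each constraint of $S$, when restored in turn, lowers $\ln V$ by at most $C\ln^2N$. Since $b_\mu-b_S$ is independent of $g_\mu$, (4) then gives

$$|m-m_S|\le C\ln N,\qquad |v_\mu-g_\mu\cdot b_S|\le N^{-1/3}\quad(\mu\in S).\tag{6}$$

Next we show that $\hat Q$ and $\hat R$ concentrate. Let $\omega$ be a unit vector independent of $g_\mu$, and put $W(x)=\omega\cdot(x-m_\mu)$. Then

$$\omega\cdot(m-m_\mu)=\nu_\mu\big(W\,1_{g_\mu\cdot x>0}\big)\big/\Phi(v_\mu).$$

For a standard Gaussian $g_\mu$, the mean square of the numerator equals

$$\nu_\mu^{\otimes2}\Big[W(x)W(x')\Big(\frac12-\frac{\angle(x,x')}{2\pi}\Big)\Big].$$

The angle is $\pi/\sqrt N$-Lipschitz in $x$ on $\{|x|\ge\sqrt N/2\}$, whose complement has exponentially small measure. By (3) its variance in $x$ is $O(1/N)$. As $W$ is centered with variance at most $1$, the display is $O(N^{-1/2})$. The true law of $g_\mu$ costs a factor $2$.

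Moreover $\mathbb P(\Phi(v_\mu)<N^{-1/8})\le N^{-c}$, and on this event we use (6). Thus $\omega\cdot(m-m_\mu)$ has mean square $O(N^{-c})$ off a negligible event. Taking $\omega=T$ and $\omega\parallel m_\mu$ shows that deleting one pattern changes $\hat Q$ and $\hat R$ by $O(N^{-1-c})$ in mean square. By the Efron–Stein inequality both have variance $O(N^{-c})$.

For a small $c'>0$, let $\mathcal E$ be the event that $|\hat Q-Q_N|+|\hat R-R_N|\le2N^{-c'}$ and all $|v_\mu|\le\ln N$. Let $\mathcal E_S$ be the event that the cavity values satisfy $|\hat Q_S-Q_N|+|\hat R_S-R_N|\le N^{-c'}$. We have

$$g_\mu\cdot b_S=\Big(\hat R_Sh_\mu+\sqrt{\hat Q_S-\hat R_S^2}\;z_\mu\Big)\Big/\sqrt{1-\hat Q_S},$$

where the $(h_\mu,z_\mu)_{\mu\in S}$ are i.i.d. and independent of the cavity. Define $U_\mu$ from these variables. Both inclusions follow from (6). ∎

From here on $N\to\infty$ along any sequence on which $(Q_N,R_N)$ has a limit $(Q,R)$. Every sequence has such a subsequence. For $\eta\in\{0,\frac12\}$ the limit will turn out to be unique.

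**Lemma 5.** *We have $0<Q<1$ and, with $U$ evaluated at $(Q,R)$,*

$$Q=\gamma\,\mathbb E\psi(U),\qquad R\sqrt{1-Q}=\gamma\,\mathbb E[hA(U)].\tag{7}$$

*If $\eta=0$, then $R=Q$.*

*Proof.* Let $H_\mu(y)=\nu_\mu(g_\mu\cdot x>\rho_\mu y)$ and $d_\mu=-(\ln H_\mu)'(0+)$. Under $\nu$, the density of $g_\mu\cdot x$ at $0+$ is $d_\mu/\rho_\mu$. The divergence theorem on $C(s)$ therefore gives $m=\sum_\mu d_\mu g_\mu/\rho_\mu$. Taking scalar products with $m$ and $T$,

$$\hat Q=\frac1N\sum_\mu d_\mu\int_0^\infty\frac{H_\mu(y)}{H_\mu(0)}\,dy,\qquad\hat R=\frac1N\sum_\mu d_\mu h_\mu\frac{\sqrt N}{\rho_\mu}.$$

Put $u=g_\mu\cdot b_\mu$. By Lemma 2, $\ln H_\mu(y)-\ln\Phi(u-y)\to0$ locally uniformly, in probability. Since $\ln H_\mu$ is concave, $d_\mu-A(u)\to0$, and the integral differs from $u+A(u)$ by $o(1)$.

Concavity also puts each term of the first sum in $[0,1]$. It gives $d_\mu\le\ln[H_\mu(0)/H_\mu(1)]\le C(1+|u|)$ off a negligible event. We may thus take expectations and use Lemma 4. This proves (7), and (7) implies $Q>0$.

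For $\eta=0$, choose $T$ uniformly on the sphere. Given the $g_\mu$, it is uniform in the cell, with mean $m/\nu|x|$. Hence $R_N=Q_N\sqrt N/\nu|x|=Q_N+o(1)$. ∎

Define the tail exponents

$$\theta_-=\frac{1-Q}Q,\qquad\theta_+=\begin{cases}(1-Q)/Q,&\eta>0,\\ 1/Q,&\eta=0.\end{cases}$$

For an inverse temperature $q\ne0$, put $\theta=\theta_{\operatorname{sgn}q}/|q|$, $X=q\,\ell(U)$ and $G(x)=\mathbb P(X>x)$. The density of $U$ is proportional to

$$e^{-u^2(1-Q_N)/2Q_N}\big[\eta+(1-2\eta)\Phi(\chi u)\big],\qquad\chi=R_N\sqrt{\frac{1-Q_N}{Q_N(Q_N-R_N^2)}} .\tag{8}$$

For $\eta>0$ the bracket has logarithmic derivative $O(1/|u|)$, uniformly in $\chi$. For $\eta=0$ we have $\chi\to1$, so this derivative is asymptotic to $|u|$ as $u\to-\infty$ and vanishes as $u\to+\infty$. Since $\ell'(u)\sim-|u|$ in both directions,

$$-(\ln G)'(x)\to\theta\qquad(x,N\to\infty).\tag{9}$$

By (8), a shift of $N^{-c}$ changes the tails of $U$ by a factor $1+o(1)$ for $|u|\le\ln N$. The probability beyond that range is negligible. Lemma 4 therefore gives, for fixed $j$ and distinct indices, uniformly in the $x_i$,

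$$\mathbb P(\mathcal E,\ qL_{\mu_i}>x_i\ \forall i\le j)=(1+o(1))\prod_{i\le j}G(x_i)+\text{negligible}.\tag{10}$$

Let $\phi_N:\mathbb R\to[0,1]$ be nondecreasing, with $M\,\mathbb E\phi_N(X)\to\infty$. Integrating (10) for $j=1,2$ and using Chebyshev's inequality, we get

$$\sum_\mu\phi_N(qL_\mu)=(1+o(1))\,M\,\mathbb E\phi_N(X)\quad\text{in probability.}\tag{11}$$

We can now answer our question at every nonzero $q$. Given the patterns, draw $S$ and $S'$ independently among the sets of size $k$, with weights proportional to $P(s^S)^q$. This is the Gibbs measure of the cluster partition function of [4]. For $q=1$ it is the law of the error set of a uniformly chosen student with $k$ errors.

**Theorem 2.** *Assume (2), $q\ne0$ and $1\le k=o(N)$. Then*

$$\mathbb E|S\cap S'|/k\to(1-\theta)_+ .$$

*If $k\to\infty$, then $|S\cap S'|/k$ converges to this value in probability.*

*If $k$ is fixed and $\theta<1$, the ranked Gibbs weights converge in law to the ranked and normalized products $\prod_{i\in I}\Gamma_i^{-1/\theta}$, $|I|=k$. Here $(\Gamma_i)$ is a Poisson process of unit rate on $(0,\infty)$. For $k=1$ this is the Poisson–Dirichlet law $\mathrm{PD}(\theta,0)$.*

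*Proof.* By passing to subsequences, it suffices to treat $k\to\infty$ and fixed $k$.

*Growing $k$.* Let $n(x)=1/(1+e^{-x})$, and choose $y$ with $M\,\mathbb En(X-y)=k$. Then $y\to\infty$, and

$$\frac{\mathbb E\,n(X-y)^j}{G(y)}=\int(n^j)'(x)\,\frac{G(y+x)}{G(y)}\,dx .$$

By (9), the last ratio tends to $e^{-\theta x}$. It is at most $1$ for $x>0$, and at most $C_\epsilon e^{(\theta+\epsilon)|x|}$ for $x<0$.

For $\theta<1$ the integral converges to $j\,\mathrm B(j-\theta,1+\theta)$, where $\mathrm B$ is Euler's beta function. Hence $\mathbb En^2/\mathbb En\to1-\theta$. For $\theta\ge1$, Fatou's lemma gives $G(y)=o(\mathbb En)$, while $\mathbb En^2\le\epsilon\,\mathbb En+C_\epsilon G(y)$. In that case the ratio tends to $0$.

By (10) and (11), the numbers $n_\mu=n(qL_\mu-y)$ satisfy, in probability,

$$\sum_\mu n_\mu=k+o(k),\qquad\sum_\mu n_\mu^2=(1-\theta)_+k+o(k).$$

In particular $\sum n_\mu(1-n_\mu)\ge ck$. A random shift of $y$ by $o(1)$ therefore makes $\sum n_\mu=k$ exactly, and preserves the second relation.

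Let $\mathbb B$ be the law of a set containing each $\mu$ independently with probability $n_\mu$. A sum of independent Bernoulli variables with integer mean has its mode at that mean [19]. With Chebyshev's inequality this gives

$$\mathbb B(|S|=k)\ge c/\sqrt k .\tag{12}$$

By Theorem 1 the Gibbs measure is thus at most $e^{o(k)}\mathbb B$. Under $\mathbb B\otimes\mathbb B$, the size $|S\cap S'|$ differs from $\sum n_\mu^2$ by more than $\epsilon k$ with probability at most $2e^{-c_\epsilon k}$. This proves the claim.

*Fixed $k$.* Choose $y$ with $MG(y)=1$, and put $w_\mu=e^{qL_\mu-y}$. By Theorem 1 the Gibbs weights are uniformly $(1+o(1))\prod_{\mu\in S}w_\mu/Z_k$, where $Z_k$ is the $k$-th elementary symmetric polynomial of the $w_\mu$.

By (9), (10) and the method of factorial moments, the points $w_\mu$ converge on every half-line $(\epsilon,\infty)$ to the Poisson process $(\Gamma_i^{-1/\theta})$. Its intensity is $\theta w^{-\theta-1}dw$.

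If $\theta\ge1$, then $\max w_\mu$ is tight while $\sum w_\mu\to\infty$. Each inclusion probability is at most

$$(1+o(1))\,w_\mu Z_{k-1}/Z_k=(1+o(1))\,k\,w_\mu\Big/\sum_{\mu'} w_{\mu'} .$$

This tends to zero uniformly. The inclusion probabilities sum to $k$, so the sum of their squares tends to zero as well.

If $\theta<1$, the bound on $G(y+x)/G(y)$ and (10) give $\mathbb E[1_{\mathcal E}\sum\min(w_\mu,\epsilon)]\le C\epsilon^c+o(1)$. The ranked points therefore converge in law in $\ell^1$, and so do the Gibbs weights and the inclusion probabilities.

In the limit, a point $w_i$ is included with probability $\pi_i=\zeta w_i/(1+\zeta w_i)$, where $\zeta=Z_{k-1}/Z_k$ is computed without that point. Mecke's formula gives

$$\mathbb E\sum_i\pi_i^j=\mathbb E\int_0^\infty\Big(\frac{\zeta w}{1+\zeta w}\Big)^j\theta w^{-\theta-1}dw=\theta\,\mathrm B(j-\theta,\theta)\,\mathbb E\zeta^\theta .$$

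For $j=1$ the left side is $k$. For $j=2$ it is therefore $(1-\theta)k$. ∎

The same estimates give the mass exponent and the multifractal spectrum of small clusters.

**Theorem 3.** *Assume (2). The following statements hold in probability.*

*(a) For fixed $0<\delta\le\delta_0$, $k=\lfloor\delta M\rfloor$ and every real $q$,*

$$\Big|\frac1M\ln\sum_{|S|=k}\Big(\frac{P(s^S)}{P(s)}\Big)^q-\min_F\Big[\mathbb E\ln\big(1+e^{F+q\ell(U)}\big)-\delta F\Big]\Big|\le C|q|\Big(\delta\ln\frac e\delta\Big)^{3/2}+o(1).$$

*(b) Let $1\le k=o(N)$, $\Lambda=k\ln(M/k)$ and $x>0$. The number of cells of the cluster with $\pm\ln[P(s^S)/P(s)]\ge x\Lambda$ is*

$$\exp\{\Lambda\,(1-\theta_\pm x+o(1))\}$$

*if $x<1/\theta_\pm$. It is zero if $x>1/\theta_\pm$.*

*Proof.* (a) By Theorem 1 we may replace the sum by $\sum_S\prod_{\mu\in S}e^{qL_\mu}$, at the stated cost. The logarithm of this sum is

$$\min_F\Big[\sum_\mu\ln(1+e^{F+qL_\mu})-kF\Big]+O(\ln M).$$

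Indeed, at the minimizing $F$ the associated Bernoulli law has mean $k$, so (12) applies.

On $\mathcal E$ the summands are $O(\ln^2N)$ for each fixed $F$. After truncation and rescaling, (11) gives convergence of their average. Convexity and coercivity in $F$ give convergence of the minimum.

(b) Consider the upper sign; the other is identical. By Theorem 1 we may replace the logarithmic ratio by $\sum_{\mu\in S}L_\mu$, with error $o(\Lambda)$.

By (9) and (10), $\max L_\mu\le C\ln N$ with probability tending to one. For $0<r<\theta_+$, a truncated first moment then shows that $M^{-1}\sum e^{rL_\mu}$ is tight. The number of cells in question is thus at most

$$e^{-rx\Lambda+o(\Lambda)}\Big(\sum_\mu e^{rL_\mu}\Big)^k\Big/k!\ \le\ e^{\Lambda(1-rx+o(1))}.$$

Letting $r\uparrow\theta_+$ gives the upper bound and the last assertion.

For $x<x'<1/\theta_+$, (9) and (11) show that $k(M/k)^{1-\theta_+x'+o(1)}$ indices have $L_\mu>x'\ln(M/k)$. Every $k$-subset of them is counted. Letting $x'\downarrow x$ gives the lower bound. ∎

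The cluster spectra of [4] shrink to a point as $\delta=k/M\to0$. Part (b) says that magnification by $1/(\gamma\delta\log_2(1/\delta))$ reveals a triangle, with slopes $\theta_+$ and $-\theta_-$. For $\delta\le\delta_0$ a typical sample has no empty cell in the cluster, so negative $q$ needs no regularization.

## V. Storage with few errors

For $\eta=\frac12$ we have $R=0$, and $U$ has the law of $\beta z$ with $\beta^2=Q/(1-Q)$. Gaussian integration by parts gives $\mathbb E[UA(U)]=-\beta^2\,\mathbb E\psi(U)$. Hence $\mathbb E\psi(U)=(1-Q)\,\mathbb EA(U)^2$, and (7) becomes Gardner's equation [1]

$$\frac1\gamma=\mathbb E\Big(\frac{A(\beta z)}\beta\Big)^2 .\tag{13}$$

The ratio $A(\beta z)/\beta$ strictly decreases in $\beta$, because

$$A(u)+u\psi(u)=A(u)\,\mathbb E[(u+z)^2\mid u+z>0]>0 .$$

The right side of (13) thus decreases from $\infty$ to $\frac12$. So $Q$ is unique, and it increases from $0$ to $1$ as $\gamma$ goes from $0$ to $2$. It equals $\frac12$ at

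$$\gamma_*=\Big(\int\frac{\varphi(z)^3}{\Phi(z)^2}\,dz\Big)^{-1}\approx0.839 .$$

Theorem 2 with $q=1$ now gives the following.

**Corollary 1.** *For random outputs and $1\le k=o(N)$, the mean fraction of errors common to two students tends to $0$ if $\gamma\le\gamma_*$. If $\gamma_*<\gamma<2$, it tends to $2-1/Q>0$, with $Q$ given by (13).*

Two limiting cases illustrate this. For $k=1$ and $\gamma<\gamma_*$, none of the $M$ cells adjacent to $C(s)$ carries a finite share of their total volume. Above $\gamma_*$, a bounded number of them carries all but an arbitrarily small share. As $\gamma\uparrow2$ the limiting common fraction tends to $1$, so the data determine almost all errors, although a student without errors still exists.

## VI. Generalization with few errors

For a noise-free teacher, $R=Q$ and $\chi\to1$. Inserting (8) into (7) gives the equation of Györgyi and Tishby [2],

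$$\frac1\gamma=\sqrt{\frac{2(1-Q)}{\pi Q}}\ \mathbb E\,\frac{A(\sqrt Q\,z)}{\sqrt Q}.\tag{14}$$

Its solution is unique, by the monotonicity used in Sec. V. Here $\theta_+=1/Q>1$ at every loading, so the errors never condense. Any amount of output noise changes this.

**Corollary 2.** *Assume (2), $q=1$ and $1\le k=o(N)$.*

*(a) Relation (1) holds along the full sequence $N\to\infty$.*

*(b) For every $\eta>0$, we have $Q<\frac12$ if $\gamma\le\frac12$, and $Q>\frac12$ if $\frac32\le\gamma<\gamma_c(\eta)$.*

*(c) If $0<\eta<\frac12$ and $Q>\frac12$, then a fraction $1-o(1)$ of the student's errors falls on outputs reversed by the noise, in probability.*

*Proof.* (a) Apply Theorem 2 along every subsequence on which $(Q_N,R_N)$ converges.

(b) Since $\psi<1$, (7) gives $Q<\gamma$. By (8), $|U|$ has the law of $\sqrt{Q/(1-Q)}\,|z|$. If $Q\le\frac12$, the monotonicity of $\psi$ therefore gives $Q\ge\gamma\,\mathbb E\psi(|z|)$. Evaluating $\psi$ at $\frac12,1,\frac32$ yields

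$$\mathbb E\psi(|z|)>0.38\cdot0.51+0.29\cdot0.37+0.18\cdot0.22>\tfrac13 .$$

Hence $\gamma<\frac32$.

(c) First, $R>0$. Otherwise $A(U)$ would be nondecreasing in $h$, so that $\mathbb E[hA(U)]\ge\mathbb Eh\;\mathbb EA(U)>0$, contradicting (7). Thus $\chi\ge c>0$, and

$$\mathbb P(h>0\mid U=u)\le\Phi(\chi u)/\eta\to0\qquad(u\to-\infty).$$

By Lemma 4, $\mathbb P(\mathcal E,\,h_\mu>0,\,L_\mu>x)\le\epsilon G(x)+\text{negligible}$ for $x\ge x_0(\epsilon)$. With the deterministic $y$ from either case of the proof of Theorem 2, integration gives

$$\mathbb E\Big[1_{\mathcal E}\sum_{h_\mu>0}n(L_\mu-y)\Big]\le C\epsilon k+Me^{x_0-y}+o(1).$$

Since $\theta<1$, we have $Me^{-y}=o(MG(y))=o(k)$. So the sum is $o(k)$ in probability.

For growing $k$, the claim follows from Chernoff's bound and the comparison with $\mathbb B$. For fixed $k$, we get $\sum_{h_\mu>0}w_\mu\to0$. The claim then follows from the bound on the inclusion probabilities, since $Z_{k-1}/Z_k$ is tight. ∎

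In the condensed phase a lazy student thus disagrees with an absent-minded teacher almost only where the teacher has slipped.

## VII. On the sizes of adjacent cells

Theorem 3 confirms, for typical central cells, the conclusion of [4] that nearby cells have almost equal crowding indices $\alpha=-N^{-1}\log_2P$. This conclusion does not extend to all cells. Take $\sigma^\mu=\operatorname{sgn}(\xi^1\cdot\xi^\mu)$, and let $\sigma'$ differ from $\sigma$ only in the first output.

**Theorem 4.** *Let $\gamma>0$, and let $Q$ solve (14). There are a variable $V_1$, distributed as the volume of a noise-free teacher's cell for $M-1$ patterns in dimension $N$, and a variable $V_0$, distributed as the Gardner volume for $M-1$ patterns in dimension $N-1$, such that with probability tending to one*

$$P(\sigma)=(1-o(1))V_1,\qquad P(\sigma')\le e^{-N(Q^2/2-o(1))}P(\sigma).$$

*With probability tending to one, moreover, $V_0/(6N)\le P(\sigma')\le V_0$ if $\gamma<2$, and $C(\sigma')$ is empty if $\gamma>2$.*

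*Proof.* The patterns $\mu\ge2$ are independent of $T=\xi^1/|\xi^1|$ and are labeled by it. They cut out a teacher's cell, of volume $V_1=P(\sigma)+P(\sigma')$. By (3) and Lemmas 4 and 5, with probability tending to one

$$P(\sigma')/V_1=\nu(T\cdot x<0)\le e^{-N\hat R^2/2},\qquad\hat R=Q+o(1).$$

The section of this cell at $T\cdot x=-y$ is

$$D_y=\{x\perp T:\ g_\mu^\perp\cdot x>yh_\mu\ \ \forall\mu\ge2\}.$$

The $g_\mu^\perp$ are independent standard Gaussian vectors, so $D_0$ is a storage cell. Let $V_0$ be its measure. All $h_\mu$ are positive, so $D_y\subset D_0$ for $y>0$, and $P(\sigma')\le V_0$. For $\gamma>2$, the cone $D_0$ is empty with probability tending to one [20].

For $\gamma<2$, take $\omega$ from Lemma 1 applied to $D_0$, and assume $\max h_\mu\le\ln N$. For $0<y\le1/N$ we have $D_y\supset D_0+t\omega$ with $t=\ln N/(\kappa N)$. By Jensen's inequality this translate has measure at least $V_0e^{-t^2/2-t\sqrt N}\ge V_0/2$. Integrating against $\varphi(y)\,dy$ gives the lower bound. ∎

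For $\gamma<2$, a single hyperplane can therefore separate a cell of the generalization size $\alpha_1$ from one of the storage size $\alpha_0$.

## VIII. Summary

For Gaussian patterns below capacity, reversing a few outputs multiplies the volume of a typical cell by one factor per output, up to an error that is uniform over all choices of the outputs. The tails of these factors determine the internal structure of small clusters. The spectrum is triangular, and two students with $k=o(N)$ errors share on average a fraction $(2-1/Q)_+$ of them when the outputs are random or noisy. With a noise-free teacher the shared fraction vanishes.

Several points remain open. For $0<\eta<\frac12$ we have not proved that (7) has a unique solution. Relation (1) holds regardless, but we locate the change of phase only between $\gamma=\frac12$ and $\gamma=\frac32$. At a fixed error rate $\delta$ we obtain the mass exponent only up to $O((\delta\ln\frac1\delta)^{3/2})$, and we claim no sharp transition there. Binary patterns would require a substitute for Lemma 2.
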